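# A Short Proof of Parent Identification by Score Variances for Temporal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-matching methods for causal discovery take a graph apart one leaf at a time. Chen and Yi (2024) showed that each deletion also reveals edges: in a temporal additive noise model, the parents of the deleted leaf are the variables whose score variance drops. Their proof computes each variance by expanding the score over all children of a node, and treats contemporaneous and lagged variables separately. We give a proof that computes neither variance. Given all variables except the leaf, the score before deletion is Gaussian, and its mean is the score after deletion. The theorem follows by averaging one conditional second moment. The argument covers all lags at once, uses only first derivatives, and shows exactly which finiteness condition the statement needs.

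## 1 Introduction

Causal discovery seeks the directed acyclic graph (DAG) behind a collection of observed variables. For additive noise models, much of this graph can be read from the score, the gradient of the log-density. Rolland et al. (2022) order the variables by repeatedly detecting and deleting a leaf. They then select edges by the regression-based pruning of Bühlmann et al. (2014), which is expensive on large graphs.

The PICK algorithm of Chen and Yi (2024) obtains candidate edges during the deletions themselves. It rests on their main structural result, Theorem 1 of their paper: a present or past variable is a parent of a leaf exactly when deleting that leaf strictly lowers the variance of the variable's score. This is the theorem we reprove.

The original argument finds a formula for the whole variance, with a term for every child, and observes that one term disappears with the leaf. Most of the work therefore concerns terms that cancel. We hold those terms fixed by conditioning on everything except the leaf. One Gaussian variable remains, and the score is an affine function of it.

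Our contributions are the following.

1. We prove the parent criterion from the structural equation of the leaf alone, with no sum over children, no case distinction and no integration by parts.
2. We determine its exact range of validity. The variance after deletion must be finite for a strict drop to occur, and smoothness does not guarantee this.
3. We show that the same proof covers network interference and non-Gaussian noise.

## 2 Related works

Rolland et al. (2022) characterize leaves through the diagonal of the Jacobian of the score, and Montagna et al. (2023) recover parents from its off-diagonal entries. Sanchez et al. (2023, Section 3) compute the pointwise change in the score when a leaf is deleted from a static model, in order to avoid retraining a score network. Equation (4) below is their identity. We derive it directly in the temporal setting.

The closest static result is due to Xu et al. (2024). Their "parent score" is the last term of our equation (2), obtained as a difference of expected diagonal Hessian entries of the log-density. Wu and Xie (2026) use the same expected-Hessian formula and describe leaf deletion by Schur complements. Together with an integration by parts, these computations give a second route to the static criterion. That route needs integrable second derivatives, which the hypotheses of the theorem do not provide (Section 5.2).

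The principle behind our argument is classical. A marginal score is a conditional expectation of the joint score, and Fisher information accordingly satisfies a chain rule; see Zamir (1998), and Kagan and Landsman (1997) for the related superadditivity property. Kang et al. (2026) use such a projection for a different parent criterion, based on the score of the child under varying conditioning sets. We claim neither this principle nor the expression for the gap as new. Our contribution is to reduce the theorem of Chen and Yi to one elementary instance of it. None of the cited results is assumed in our proofs.

## 3 Preliminaries and Problem Setup

**Notation.** Fix a time $t$ and a maximal lag $p\ge 0$. The snapshot at time $t$ is $X^{(t)}\in\mathbb R^d$. The *past* and the *window* are
$$
U=(X^{(t-1)},\dots,X^{(t-p)}),\qquad \bar X=(X^{(t)},U).
$$
A coordinate of the window is a pair $v=(j,t')$, and $\partial_v$ is the derivative in that coordinate. For a random vector $V$ with density $g_V$, its score in coordinate $v$ is $\mathsf s_v(V)=(\partial_v\log g_V)(V)$. For a real random variable $\xi$, we put
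$$
\operatorname{Var}(\xi)=\inf_{c\in\mathbb R}\mathbb E(\xi-c)^2 .
$$
This is the usual variance if $\mathbb E\xi^2<\infty$, and is $+\infty$ otherwise.

**Problem Setup.** As in Theorem 1 of Chen and Yi (2024), the current snapshot satisfies
$$
X_i^{(t)}=f_i\big(\bar X_{\mathsf{pa}(i)}\big)+Z_i,\qquad i=1,\dots,d. \tag{1}
$$
The parent set $\mathsf{pa}(i)$ may contain current and lagged coordinates, and the edges within the snapshot form a DAG. The noises $Z_i\sim\mathcal N(0,\sigma_i^2)$, with $\sigma_i>0$, are independent of one another and of all earlier snapshots. A *leaf* is a node at time $t$ with no child at time $t$. The static model is the case $p=0$.

**Assumption 1.**

(a) Each link $f_i$ is continuously differentiable, and its derivative in each parent is not identically zero.

(b) If $p\ge1$, the past $U$ has a positive differentiable density.

Part (a) is the hypothesis of Chen and Yi, with smoothness weakened to $C^1$. Part (b) says that the scores in their statement exist. Indeed, the density of the window, with or without a leaf, is the density of $U$ times positive $C^1$ Gaussian factors. If $U$ takes its values in an open set $\Omega$, the assumption and the proof of Theorem 1 may be read on the sample space $\mathbb R^d\times\Omega$ without change.

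## 4 The Parent Criterion

### 4.1 The main idea without network interference

Let $l$ be a leaf, and let $\bar X_{\setminus l}$ be the window with $X_l^{(t)}$ deleted. We regard $f_l$ as a function of $\bar X_{\setminus l}$ that is constant in the non-parent coordinates.

Restoring the leaf multiplies the density of $\bar X_{\setminus l}$ by one Gaussian factor. This adds to each score a centered noise whose amplitude is proportional to the corresponding derivative of $f_l$. The theorem records the variance of that noise.

**Theorem 1.** *Under model (1) and Assumption 1, let $l$ be a leaf and let $v=(j,t')$ be any other coordinate of the window, with $t-p\le t'\le t$. Then, in $[0,\infty]$,*
$$
\operatorname{Var}\big(\mathsf s_v(\bar X)\big)
=\operatorname{Var}\big(\mathsf s_v(\bar X_{\setminus l})\big)
+\frac1{\sigma_l^2}\,\mathbb E\big[(\partial_vf_l(\bar X_{\setminus l}))^2\big], \tag{2}
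$$
*and the last term is positive if and only if $v\in\mathsf{pa}(l)$. In particular, whenever $\operatorname{Var}(\mathsf s_v(\bar X_{\setminus l}))$ is finite,*
$$
v\in\mathsf{pa}(l)\iff
\operatorname{Var}\big(\mathsf s_v(\bar X)\big)>\operatorname{Var}\big(\mathsf s_v(\bar X_{\setminus l})\big). \tag{3}
$$

The complete proof is in Appendix A.1.

Statement (3) is the theorem of Chen and Yi, who tacitly treat the variances as finite. Making this explicit loses no valid case. For a non-parent, (2) gives equal variances whether or not they are finite. For a parent, the strict inequality cannot hold if its right side is infinite. Section 5.1 shows that this can happen with smooth links.

Setting $p=0$ gives their static corollary.

**Corollary 1.** *In the static model under Assumption 1, let $l$ be a leaf and let $j\ne l$ satisfy $\operatorname{Var}(\mathsf s_j(X_{\setminus l}))<\infty$. Then $j\in\mathsf{pa}(l)$ if and only if $\operatorname{Var}(\mathsf s_j(X))>\operatorname{Var}(\mathsf s_j(X_{\setminus l}))$.*

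**Comparison with earlier proofs.** The table lists what each route to (3) requires.

| | Chen and Yi (2024) | Via the expected Hessian | Appendix A.1 |
|---|---|---|---|
| Structural equations differentiated | the node's and all its children's | the node's and all its children's | the leaf's |
| Terms that must vanish | three families of covariances | one per child, and boundary terms | one, by $\mathbb EZ_l=0$ |
| Derivatives of the links | first | second | first |
| Integration by parts | no | yes | no |
| Lagged variables | separate case | not treated | same argument |

### 4.2 Extensions

The results in this subsection are not needed for Theorem 1.

In the network model of Chen and Yi, the lagged arguments of each unit are weighted sums over that unit and its neighbors. Our proof does not depend on how $U$ is formed. It also uses only the mean and variance of the score of the leaf's noise.

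**Corollary 2.**

*(i) Theorem 1 holds for each unit under network interference, with $U$ taken to be the unit's aggregated lagged variables, provided this vector is independent of the current noises and satisfies Assumption 1(b).*

*(ii) Theorem 1 holds if $Z_l$ has any positive $C^1$ density $\varphi$ with $I=\int(\varphi')^2/\varphi<\infty$, with $I$ in place of $1/\sigma_l^2$.*

Existence and finiteness of the score variances can often be checked from the links alone. The next condition covers, for example, the sums of sines in the experiments of Chen and Yi.

**Proposition 1.** *Suppose that the links are $C^1$ with bounded first derivatives, and that every snapshot in the window is generated by (1), starting from earlier values with an arbitrary law. Then Assumption 1(b) holds and both variances in (2) are finite.*

**Identifiability Discussion.** Deleting a leaf leaves a system of the form (1) with one equation fewer and the same past. By (2), finite score variances remain finite. Given a topological order of the snapshot, we can therefore apply (3) along it in reverse and recover every contemporaneous and lagged edge.

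This is a population statement. Finding the order and estimating the variances from samples, which enter the separate consistency claim for PICK (Chen and Yi, 2024, Theorem 2), require further hypotheses and are not treated here.

## 5 Examples

Both examples are static, with independent standard Gaussian noises and smooth links. Independent repetition over time turns them into temporal examples.

### 5.1 The finiteness condition is necessary

Let
$$
X_1=Z_1,\qquad X_2=e^{X_1^2/4}+Z_2,\qquad X_3=\sin X_1+Z_3 .
$$
Applying (2) to $(X_1,X_2)$ with leaf $2$ gives
$$
\operatorname{Var}\big(\mathsf s_1(X_1,X_2)\big)
=1+\tfrac14\mathbb E\big[X_1^2e^{X_1^2/2}\big]
=1+\frac1{4\sqrt{2\pi}}\int_{\mathbb R}x^2\,dx=\infty .
$$
Node $1$ is a parent of the leaf $3$, yet its score variance is infinite both before and after that leaf is deleted.

### 5.2 The expected Hessian need not exist

Let $X_1=Z_1$ and $X_2=f(X_1)+Z_2$, where $f(x)=\int_0^x\sin(e^{u^2})\,du$. Since $|f'|\le1$, Theorem 1 shows that deleting node $2$ lowers the score variance of node $1$ from a number in $(1,2]$ to $1$.

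The corresponding diagonal entry of the Hessian of the log-density is
$$
-1-f'(X_1)^2+Z_2f''(X_1).
$$
The substitution $w=e^{x^2}$ gives
$$
\mathbb E|f''(X_1)|=\sqrt{2/\pi}\int_1^\infty\frac{|\cos w|}{\sqrt w}\,dw=\infty .
$$
As $Z_2$ is symmetric and independent of $X_1$, the Hessian entry has no expectation. The expected-Hessian computation therefore does not cover the whole theorem, even when all score variances are finite.

## 6 Conclusion

The score-variance criterion for parents follows from a single conditioning step: a leaf adds conditionally centered noise to the scores of its parents and leaves the other scores unchanged. This gives the exact variance gap at every lag, without computing the contribution of any other part of the graph.

## A Proofs and theoretical analysis

### A.1 Proof of Theorem 1

Write $Y=\bar X_{\setminus l}$, and drop the index $l$ from $f_l$, $Z_l$ and $\sigma_l$. Since $l$ is a leaf, $Y$ is a function of the past and the other noises, so it is independent of $Z$. If $q$ is the density of $Y$, then $(X_l^{(t)},Y)$ has density proportional to $q(y)\exp\{-(x-f(y))^2/2\sigma^2\}$. Its logarithmic derivative in $y_v$ gives
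$$
\mathsf s_v(\bar X)=\mathsf s_v(Y)+\frac{Z}{\sigma^2}\,\partial_vf(Y). \tag{4}
$$
Given $Y$, only $Z$ is random, with mean $0$ and variance $\sigma^2$. Hence, for every $c\in\mathbb R$,
$$
\mathbb E\big[(\mathsf s_v(\bar X)-c)^2\,\big|\,Y\big]
=(\mathsf s_v(Y)-c)^2+\frac{(\partial_vf(Y))^2}{\sigma^2}.
$$
All terms are nonnegative, so we may take expectations. Taking the infimum over $c$ then proves (2).

Since $\partial_vf$ is continuous and $q$ is positive, the last term of (2) vanishes exactly when $\partial_vf\equiv0$. By Assumption 1(a), this means $v\notin\mathsf{pa}(l)$. When $\operatorname{Var}(\mathsf s_v(Y))$ is finite, subtracting it from (2) gives (3). ∎

### A.2 Proof of Corollary 2

(i) Appendix A.1 uses only two properties of $U$: independence from the current noises, and Assumption 1(b). Both are assumed.

(ii) Put $\psi=-\varphi'/\varphi$. The joint density is now $q(y)\varphi(x-f(y))$, so (4) holds with $\psi(Z)$ in place of $Z/\sigma^2$. By Cauchy–Schwarz, $\int|\varphi'|\le\sqrt I$. Thus $\varphi$ has limits at $\pm\infty$, and they are zero because $\varphi$ is integrable. It follows that $\mathbb E\psi(Z)=-\int\varphi'=0$. Also $\mathbb E\psi(Z)^2=I>0$, since a density on $\mathbb R$ is not constant. The rest of Appendix A.1 applies unchanged. ∎

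### A.3 Proof of Proposition 1

We use the standard argument for convexity of Fisher information. Let $H$ collect the $p$ snapshots preceding the window. Given $H$, the window has density
$$
k(x\mid H)=\prod_w\varphi_w(r_w),\qquad r_w=x_w-f_w(x,H),
$$
where $w$ runs over the coordinates of the window, and $f_w$ and $\varphi_w$ are the corresponding link and Gaussian noise density.

The links have bounded derivatives, so $|\partial_v\log k|\le C\sum_w|r_w|$ for a constant $C$ and every $v$. Hence $k$ and its first derivatives in $x$ are bounded uniformly in $(x,H)$. By dominated convergence, the window density $g(x)=\mathbb E\,k(x\mid H)$ is $C^1$, with $\partial_vg=\mathbb E\,\partial_vk$. It is positive because $k$ is. Dividing $g$ by the Gaussian factors at time $t$, which do not involve $H$, gives a positive $C^1$ density for $U$.

By Cauchy–Schwarz, $(\partial_vg)^2/g\le\mathbb E[k\,(\partial_v\log k)^2]$. Under $k(\cdot\mid H)$, the residuals $r_w$ have the joint law of the noises $Z_w$. Integrating in $x$ therefore yields
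$$
\mathbb E\big[\mathsf s_v(\bar X)^2\big]\le C^2\,\mathbb E\Big(\sum_w|Z_w|\Big)^2<\infty .
$$
By (2), the variance after deletion is finite as well. ∎
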